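# The Round Complexity of Dual Decomposition with Silently Failing Subproblem Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed dual decomposition solves a separable convex problem with $M$ blocks to relative accuracy $1/\kappa$ in $O(\kappa)$ rounds of parallel subproblem solves, provided that every solve is accurate. We determine how far this proviso can be relaxed. Each block may fail in up to $F$ rounds chosen by an adversary, and it then returns, without warning, an arbitrary point of its feasible set. We assume compact feasible sets, reliable evaluation of costs, and knowledge of $F$ and of a multiplier bound. For $M\ge2$ and $\kappa\ge64$, the dimension-independent complexity is
$$\Theta\big(\kappa+F\min\{M,\kappa^{2/3}\}\big)$$
rounds. The lower bound holds for randomized methods, even when the failures are scheduled in advance. Two deterministic algorithms attain it by using the excessive gap condition as a run-time test. If each block may fail in a fraction $\mu<1$ of $N$ rounds and the other solves are exact, the optimal relative error has order $1/N$ for fixed $\mu<1/M$, and order $1/N+\mu^{3/2}$ for $\mu\ge1/M$.

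## 1 Introduction

Decomposition methods split a large problem into subproblems and hand these to independent solvers. With thousands of solvers, some calls will go wrong: a machine is unavailable, or a solver reports convergence too early. It is usually easy to check that a returned point is feasible and to compute its cost. It is harder to check that the point is nearly optimal. This paper determines the cost of such undetected failures for the separable convex problem
$$
\phi^*:=\min\Big\{\phi(x):=\sum_{i=1}^M\phi_i(x_i)\ :\ x_i\in X_i,\ \ \sum_{i=1}^M(A_ix_i-b_i)=0\Big\}.\tag{1}
$$
We write $\kappa=G/\varepsilon$, where $\varepsilon$ is the target accuracy and $G$ is the constant of the usual smoothing bound, defined in (3).

The related work falls into three groups. The first applies Nesterov's smoothing and excessive gap techniques [2, 3] to (1) and obtains $O(\kappa)$ rounds [4]. Our starting point is the inexact method of Tran-Dinh, Necoara and Diehl [1]. It requires every answer to be (a) feasible and (b) optimal up to a small tolerance [1, Definition 3.1]. In their experiments, a subproblem that cannot be solved ends the run. Other analyses quantify the effect of inexact answers in greater generality [5–8], with bounds that depend on the sizes of the errors. We keep requirement (a) and allow each block to violate (b) by an arbitrary amount in $F$ rounds.

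The second group proves lower bounds without failures. In particular, order $1/\varepsilon$ is optimal for nonsmooth sums accessed through local subproblems [9, 10].

The third group studies unreliable workers. It covers persistent delays, which multiply the complexity by the delay [11], time-varying worker speeds in stochastic optimization [12], and Byzantine workers whose identities are fixed [13] or change occasionally [14]. For our model, the best guarantee we know from earlier work is $O((F+1)\kappa)$ rounds. It follows by posing each subproblem $F+1$ times and keeping the best answer.

**Contribution.** Under the assumptions of Section 2, which include known $F$ and reliable cost evaluations, we prove the following.

1. For $\kappa\ge1$, an algorithm with checkpoints needs $O(\kappa+F\kappa^{2/3})$ rounds, whatever the number of blocks. An algorithm with backtracking needs $O(\kappa+MF)$ rounds. Both use only the smoothed subproblems of [1]. The successful solves of a round may have a total error of a small constant times $\varepsilon/\kappa$.

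2. For $M\ge2$ and $\kappa\ge64$, the smaller of these two bounds is optimal up to an absolute constant, in sufficiently high dimension. The lower bound allows randomization and arbitrary strongly convex terms in the subproblems.

3. For $M\ge2$ and exact successful solves, the largest tolerable failure rate is determined exactly. Every fixed rate $\mu<1/M$ preserves the error $O(1/N)$ after $N$ rounds. For $1/M\le\mu<1$, the optimal dimension-independent relative error is $\Theta(1/N+\mu^{3/2})$.

Thus, when $M\ge\kappa^{2/3}$, every block can fail $O(\kappa^{1/3})$ times without changing the order of the complexity in [1], and this exponent cannot be increased. For large $M$, every round may then contain failures. Moreover, the lower bound gives each block at most one outage, at a time known in advance. Silent and adaptive failures are therefore no more costly, up to a constant, than rolling maintenance.

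Several ingredients are borrowed. The outer loop in Section 4 is an accelerated inexact proximal point method in the spirit of [15, 16]. Limiting the damage of a bad answer through a reference point resembles centered clipping [13]. The backtracking in Section 5 adapts the noisy search of [17]. The lower bound hides a chain of random directions as in [10], and related constructions for slow workers appear in [12].

**Paper outline.** Section 2 defines the model. Section 3 analyzes one excessive gap step with an arbitrary primal answer. Sections 4 and 5 present the algorithms. Section 6 gives the lower bounds and the optimal complexity. Three technical proofs are in Appendix A.

**Notation.** Vector norms are Euclidean and matrix norms are spectral. We put $A:=[A_1,\dots,A_M]$, $b:=\sum_ib_i\in\mathbb R^m$ and $X:=X_1\times\dots\times X_M$.

## 2 Lagrangian dual decomposition with failures

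We work under two assumptions.

**Assumption A.1.** Each $X_i\subset\mathbb R^{n_i}$ is compact and convex, and each $\phi_i:\mathbb R^{n_i}\to\mathbb R$ is convex. Problem (1) is feasible and has a multiplier $y^*$ with $\|y^*\|\le R$, that is,
$$\phi(x)+(y^*)^T(Ax-b)\ge\phi^*\qquad\text{for all }x\in X.\tag{2}$$

**Assumption A.2.** Each $X_i$ has a continuous prox-function $p_i:X_i\to[0,D_i]$ that is strongly convex with parameter $\sigma_i>0$.

We define the following quantities, which we assume to be positive:
$$
D:=\sum_{i=1}^MD_i,\qquad \bar L:=\sum_{i=1}^M\frac{\|A_i\|^2}{\sigma_i},\qquad G:=R\sqrt{2\bar LD},\qquad \kappa:=\frac G\varepsilon.\tag{3}
$$
A point $\bar x\in X$ is an *$\varepsilon$-solution* if $|\phi(\bar x)-\phi^*|\le\varepsilon$ and $R\|A\bar x-b\|\le\varepsilon$.

**Definition 2.1.** Fix a tolerance $\eta\ge0$ and an integer $F\ge0$. In a *round*, a method simultaneously sends each block a continuous strongly convex function $q_i$ on $X_i$. Block $i$ returns a point $x_i\in X_i$ and its cost $\phi_i(x_i)$. The solve *succeeds* if
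$$\phi_i(x_i)+q_i(x_i)\le\min_{X_i}(\phi_i+q_i)+\eta/M,$$
and it *fails* otherwise. Each block fails in at most $F$ rounds of the whole run. Subject to this, the answers are chosen by an adaptive adversary, and failures are not reported. After each round, the method may also evaluate each $\phi_i$ exactly at one point of $X_i$.

A method knows $X_i,A_i,b_i,p_i,R,F,\eta$ and $\varepsilon$, and its own computations are free. It learns about the functions $\phi_i$ only as in Definition 2.1.

**Definition 2.2.** Let $\eta=0$. The complexity $N^*(\kappa,F,M)$ is the least $N$ for which some possibly randomized $N$-round method returns a $(G/\kappa)$-solution with probability at least $1/2$. This must hold for every instance with $M$ blocks, in all dimensions, and against every adversary.

## 3 Smoothing via prox-functions

**3.1. Smoothed approximations.** Fix $\beta:=\varepsilon/(4D)$ and define
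$$
\mathcal L_i(x_i,y):=\phi_i(x_i)+\beta p_i(x_i)+y^T(A_ix_i-b_i),\qquad g_i(y):=\min_{x_i\in X_i}\mathcal L_i(x_i,y).
$$
The error of $x_i$ at the price $y$ is $\Delta_i(x_i,y):=\mathcal L_i(x_i,y)-g_i(y)\ge0$. We write $\mathcal L$, $g$ and $\Delta$ for the sums over $i$.

To *query $y$* is to spend one round asking each block to minimize $\mathcal L_i(\cdot,y)$. A *reliable solve at $y$* queries $y$ in $F+1$ rounds and keeps the best answer of each block. Its result satisfies $\Delta_i(x_i,y)\le\eta/M$ for every $i$.

By [2, Theorem 1], the concave function $g_i$ is differentiable, and its gradient has Lipschitz constant $L_i:=\|A_i\|^2/(\beta\sigma_i)$. We put
$$L:=\sum_{i=1}^ML_i=\frac{2\kappa^2\varepsilon}{R^2}.$$
The next estimate is a standard tool for inexact oracles; compare [5].

**Lemma 3.1.** *For all $x_i\in X_i$ and $y,u\in\mathbb R^m$,*
$$\Delta_i(x_i,u)\le2\Delta_i(x_i,y)+L_i\|u-y\|^2.$$

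*Proof.* The function $\psi:=\Delta_i(x_i,\cdot)$ has an $L_i$-Lipschitz gradient. Hence $\psi(u)+\psi(2y-u)\le2\psi(y)+L_i\|u-y\|^2$. Now use $\psi(2y-u)\ge0$. ∎

**3.2. The excessive gap condition.** For a *center* $c\in\mathbb R^m$ and $S\ge0$, let
$$f_c(x;S):=\mathcal L(x,c)+\tfrac S2\|Ax-b\|^2.$$
A *state* is a triple $(\bar x,\bar y,S)\in X\times\mathbb R^m\times[0,\infty)$. Its *defect* is
$$\Gamma:=S\,[f_c(\bar x;S)-g(\bar y)].\tag{4}$$
For $c=0$ and $S>0$, the inequality $\Gamma\le\delta S$ implies the $\delta$-excessive gap condition of [1] with $\beta_1=\beta$ and $\beta_2=1/S$. Let $d(y):=\min_{x\in X}\{\phi(x)+y^T(Ax-b)\}$ be the unsmoothed dual function.

**Lemma 3.2.** *Suppose that a state with center $0$ has $S\ge6\kappa^2/L$ and $\Gamma\le\varepsilon S/4$. Then $\bar x$ is an $\varepsilon$-solution, and $\phi(\bar x)-d(\bar y)\le\varepsilon/2$.*

*Proof.* Since $p_i\ge0$, $g\le d+\varepsilon/4$ and $d\le\phi^*$, we have
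$$\phi(\bar x)+\tfrac S2\|A\bar x-b\|^2\le d(\bar y)+\varepsilon/2\le\phi^*+\varepsilon/2.$$
Put $t:=R\|A\bar x-b\|/\varepsilon$. By (2), $\phi(\bar x)\ge\phi^*-t\varepsilon$. As $S\ge3R^2/\varepsilon$, we obtain $\frac32t^2\le t+\frac12$. Thus $t\le1$, and all claims follow. ∎

**3.3. The basic step.** Fix a center $c$ and a step size $\lambda>0$. Given a state, let $a>0$ solve $a^2=\lambda(S+a)$, and put
$$
S^+:=S+a,\qquad z:=c+S(A\bar x-b),\qquad \hat y:=\frac{S\bar y+az}{S^+}.\tag{5}
$$
Given any $x\in X$, define the *successor* $(\bar x^+,\bar y^+,S^+)$ by
$$
\bar x^+:=\frac{S\bar x+ax}{S^+},\qquad \bar y^+:=\hat y+\lambda(Ax-b).\tag{6}
$$
This is the scheme with one primal and two dual steps from [1], with a free center and step size. The point $z^+$ associated with the successor satisfies
$$z^+=z+a(Ax-b),\qquad \bar y^+=\frac{S\bar y+az^+}{S^+}.\tag{7}$$
The increment $\sqrt{S^+}-\sqrt S=a/(\sqrt{S^+}+\sqrt S)$ lies in $[\sqrt\lambda/2,\sqrt\lambda]$. Hence, starting from $S_0=0$, the $k$-th step has
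$$\lambda k^2/4\le S_k\le\lambda k^2,\qquad a_k=\sqrt{\lambda S_k}\le\lambda k.\tag{8}$$

The following lemma adapts [1, Theorem 4.1]. It assumes nothing about the accuracy of $x$, and it is proved in Appendix A.1.

**Lemma 3.3.** *For every $x\in X$,*
$$S^+f_c(\bar x^+;S^+)\le S\,[f_c(\bar x;S)-\mathcal L(x,\bar y)]+S^+f_{\hat y}(x;\lambda).\tag{9}$$
*If $\lambda=1/(2L)$, then for every $x'\in X$ the defect of the successor satisfies*
$$\Gamma^+\le S\,[f_c(\bar x;S)-\mathcal L(x',\bar y)]+2S^+\Delta(x',\hat y)+a\,[\mathcal L(x,z^+)-\mathcal L(x',z^+)].\tag{10}$$

In both inequalities, the first term on the right is at most $\Gamma$, because $\mathcal L(\cdot,\bar y)\ge g(\bar y)$.

## 4 Decomposition algorithm with checkpoints

We use reliable solves only at checkpoints, with $J$ basic steps between them. About $\kappa/J$ checkpoints are needed, and they cost about $F\kappa/J$ rounds. We will show that spoiling the steps between two checkpoints requires blocks of relative weight about $1/J^2$ to fail in an average step. The adversary can therefore waste only about $FJ^2$ rounds. The two costs balance when $J$ is of order $\kappa^{1/3}$.

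Let $\kappa\ge1$ and set
$$J:=\lceil(28\kappa)^{1/3}\rceil,\qquad r:=\Big\lceil\frac{F+1}J\Big\rceil,\qquad \Lambda:=\frac{J^2}{32L}.\tag{11}$$
Then $J\ge4$ and $J^3\le67\kappa$.

**4.1. The inner iteration.** An *attempt* at a center $c$ consists of three operations.

1. Compute an anchor $x^c$ by a reliable solve at $c$.
2. From the state $(x^c,c,0)$, take $J$ basic steps with center $c$ and $\lambda=1/(2L)$. In each step, query $\hat y$ in $r$ rounds. Let $x_i$ minimize $\mathcal L_i(\cdot,\hat y)$ among the $r$ answers of block $i$ and its anchor $x_i^c$.
3. Denote the resulting states by $(\bar x_t,\bar y_t,S_t)$ and their associated points by $z_t$. Choose $\ell\in\{1,\dots,J\}$ maximizing $\|z_\ell-c\|$, and return
$$(x,y):=\frac{S_\ell(\bar x_\ell,\bar y_\ell)+S_J(\bar x_J,\bar y_J)}{S_\ell+S_J}.\tag{12}$$

The anchor makes the damage from a failure at most quadratic in the distance from $c$. Including the farthest iterate in (12) creates a quadratic margin that absorbs this damage.

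Let $E_t$ be the set of blocks that fail in all $r$ rounds of step $t$. The *failure weight* of the attempt is
$$\omega:=\sum_{t=1}^J\sum_{i\in E_t}\frac{L_i}L.$$
The next lemma is proved in Appendix A.2.

**Lemma 4.1.** *If $\omega\le1/(24J)$, then the pair (12) satisfies $f_c(x;\Lambda)\le g(y)+3J\eta$.*

**4.2. The algorithm and its convergence.** The method does not know $\omega$. It can, however, test the conclusion of Lemma 4.1 with one reliable solve, without checking any inner answer.

**Algorithm 4.1** (*Decomposition with checkpoints*).

**Initialization:** Choose any $\bar x\in X$ and set $\bar y:=0$, $S:=0$.

**Iteration:** Repeat until $J^2$ attempts have been accepted, then return $(\bar x,\bar y)$.

- *Step 1:* Compute $a$, $S^+$ and $\hat y$ by (5), with center $0$ and $\lambda=\Lambda$.
- *Step 2:* Run an attempt at the center $\hat y$, obtaining $(x,y)$.
- *Step 3:* Compute $x^y$ by a reliable solve at $y$.
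- *Step 4:* If $f_{\hat y}(x;\Lambda)\le\mathcal L(x^y,y)+3J\eta$, accept the attempt and replace the state by $\big((S\bar x+ax)/S^+,\,y,\,S^+\big)$. Otherwise leave the state unchanged.

**End.**

**Theorem 4.1.** *Let Assumptions A.1 and A.2 hold, let $\kappa\ge1$, and let $\eta\le\varepsilon/(1100\kappa)$. Against every adversary, Algorithm 4.1 stops after at most*
$$25J^2(J+3F+2)=O(\kappa+F\kappa^{2/3})$$
*rounds. Its output $\bar x$ is an $\varepsilon$-solution, and $\phi(\bar x)-d(\bar y)\le\varepsilon/2$.*

*Proof.* Over the whole run, each block belongs to at most $F/r<J$ of the sets $E_t$. The failure weights of all attempts therefore sum to less than $J$. Since $\mathcal L(x^y,y)\ge g(y)$, Lemma 4.1 shows that every rejected attempt has $\omega>1/(24J)$. Hence at most $24J^2$ attempts are rejected. Each iteration takes $Jr+2(F+1)\le J+3F+2$ rounds, which gives the stated count.

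An accepted pair satisfies
$$f_{\hat y}(x;\Lambda)\le g(y)+(3J+1)\eta\le g(y)+4J\eta.$$
By (9), the defect of the outer state then grows by at most $4J\eta S^+$. The initial defect is zero, so the final state has $\Gamma\le4J^3\eta S\le\varepsilon S/4$. By (8) and (11), it also has
$$S\ge\frac{\Lambda J^4}4=\frac{J^6}{128L}\ge\frac{6\kappa^2}L.$$
Lemma 3.2 completes the proof. ∎

## 5 Decomposition algorithm with backtracking

Call a round *clean* if no block fails in it. At most $MF$ rounds are not clean, which leads to a better bound for small $M$. To reach the exact threshold, we need an algorithm that works even if only a small fraction of the rounds is clean.

Inequality (10) with $x'=x$ provides the tool, because its first term can be computed. If that term is large, the answer proves that the current state has a large defect. If it is small and the answer is accurate, then the successor has a small defect, whatever happened earlier.

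In this section, let $r\ge2$ be any integer, and put $T:=\lceil7\kappa\rceil$, $c:=0$ and $\lambda:=1/(2L)$. The algorithm keeps a stack of states. The state at depth $k$ has $S=S_k$.

**Algorithm 5.1** (*Decomposition with backtracking*).

**Initialization:** Put a state $(\bar x,0,0)$ with $\bar x\in X$ on the stack, at depth $0$.

**Iteration:** Run the following *session* repeatedly, stopping after a total of $N$ rounds.

- *Step 1:* Let $(\bar x,\bar y,S)$ be the top state and $k$ its depth. Compute $\hat y$ by (5).
- *Step 2:* Query $\hat y$ in up to $r$ rounds. Call an answer $x$ a *record* if $\mathcal L(x,\hat y)<\mathcal L(x',\hat y)-\eta$ for all earlier answers $x'$ of the session. In particular, the first answer is a record. Test each record for
$$S\,[f_0(\bar x;S)-\mathcal L(x,\bar y)]\le2kr\eta S.\tag{13}$$
If (13) is violated, pop the top state and end the session immediately.
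- *Step 3:* If all $r$ rounds pass without a violation, compute the successor (6) from the last record. Push it if $k+1<T$. If $k+1=T$, store it as a *candidate* instead.

**Output:** The primal point of a candidate with the least value of $f_0(\cdot\,;S_T)$.

**End.**

**Theorem 5.1.** *Let Assumptions A.1 and A.2 hold, let $\kappa\ge1$, and let $\eta\le\varepsilon/(64r\kappa)$. If*
$$(1-1/r)N\ge MF+rT,\tag{14}$$
*then Algorithm 5.1 returns an $\varepsilon$-solution against every adversary. In particular, $r=2$ and $N=2MF+4T$ suffice when $\eta\le\varepsilon/(128\kappa)$.*

*Proof.* Call a state of depth $k$ *valid* if $\Gamma\le2kr\eta S_k$. A valid state passes (13) for every $x\in X$, so it is never popped. The initial state is valid, and hence the stack is never empty.

A clean answer has $\Delta(x,\hat y)\le\eta$, so no later answer of its session is a record. Consequently, a session that ends with a pop contains at most one clean round, namely its last round. Every push takes $r$ rounds, so there are at most $N/r$ pops.

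Call a session *good* if it reaches Step 3 and contains a clean round. The least value of $\mathcal L(\cdot,\hat y)$ seen in such a session is at most $g(\hat y)+\eta$. Each answer after the last record lowers the running minimum by at most $\eta$. The last record therefore has $\Delta(x,\hat y)\le r\eta$. By (13) and by (10) with $x'=x$,
$$\Gamma^+\le2kr\eta S+2r\eta S^+\le2(k+1)r\eta S^+.$$
Thus every good session produces a valid successor.

Suppose that no valid candidate is stored. Then each good session pushes a state that is never popped. The good sessions therefore occur at distinct depths in $\{0,\dots,T-2\}$. Together with a possible unfinished last session, they contain fewer than $rT$ rounds. Counting clean rounds gives
$$N-MF<rT+N/r,$$
which contradicts (14).

Hence some candidate is valid. Since $T\le8\kappa$, its defect is at most $2Tr\eta S_T\le\varepsilon S_T/4$. Replacing its primal point by the output cannot increase this defect. Finally, (8) gives $S_T\ge T^2/(8L)\ge6\kappa^2/L$, so Lemma 3.2 applies. ∎

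## 6 Lower bounds and optimal complexity

**6.1. The hard instances.** In our instances, a cheap feasible point must pass a demand along a chain of hidden directions. Each link of the chain belongs to one group of blocks. That group is unavailable just when its link is needed.

Fix integers $K\ge2$ and $2\le P\le M$. Form $P$ disjoint groups of $\lfloor M/P\rfloor$ blocks, indexed modulo $P$. For $j=1,\dots,K+1$, the blocks of group $j\bmod P$ *own link $j$*. Each block owns at most $h:=\lceil(K+1)/P\rceil$ links, and never two consecutive ones. Set
$$\alpha:=\frac1{2P\sqrt{2h}},\qquad \theta:=\frac\alpha{\sqrt{K+1}},\qquad \gamma:=\frac1{4(K+1)^{3/2}}.$$

Let $v_0,\dots,v_K\in\mathbb R^m$ be orthonormal, with $v_0$ fixed and known. Put $v_{K+1}:=0$ and $e_j:=v_{j-1}-v_j$. Every $X_i$ is the unit ball of $\mathbb R^m$, and
$$A_i:=\frac1MI,\qquad b_i:=\frac\alpha Mv_0,\qquad p_i(x_i):=\tfrac12\|x_i\|^2,\qquad \phi_i(x_i):=\frac1M\max_{u\in Y_i}u^Tx_i,$$
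where
$$Y_i:=\{u\ :\ \|u\|\le1,\ \ e_j^Tu\le\gamma\ \text{ for every link }j\text{ owned by }i\}.\tag{15}$$

**Lemma 6.1.** *This instance satisfies Assumptions A.1 and A.2 with $R=2$ and $G=2$. Moreover, $0\le\phi^*\le\theta/4$.*

*Proof.* Since $0\in Y_i$, we have $\phi\ge0$. Consider
$$x_i:=\frac{M\alpha}{\lfloor M/P\rfloor}\sum_{j\text{ owned by }i}e_j.$$
The summands are orthogonal and $\lfloor M/P\rfloor\ge M/(2P)$, so $\|x_i\|\le2P\alpha\sqrt{2h}=1$. Also $Ax=\alpha\sum_{j=1}^{K+1}e_j=\alpha v_0=b$. By (15), $\phi(x)\le(K+1)\alpha\gamma=\theta/4$.

The point with all $x_i=b$ is feasible and interior to $X$, so a multiplier $y^*$ exists. If $y^*\ne0$, inserting $x_i=-y^*/\|y^*\|$ in (2) gives $0\le1-(1-\alpha)\|y^*\|$. As $\alpha\le1/2$, we get $\|y^*\|\le2$. Finally, $\bar L=1/M$ and $D=M/2$, so $G=2$. ∎

Divide the rounds into consecutive *phases* of $F+1$ rounds. In the first $F$ rounds of phase $k$, the owners of link $k$ return the point $0$, whose cost is $0$. All other solves are exact. The next lemma is proved in Appendix A.3.

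**Lemma 6.2.** *Let $N<K(F+1)$, put $Q:=M(2N+1)$, and let $m\ge K+2Q+32KQ/\gamma^2$. Draw $v_1,\dots,v_K$ as a uniformly random orthonormal family orthogonal to $v_0$. Under the schedule above, the output of any $N$-round method satisfies*
$$\phi(\bar x)+\|A\bar x-b\|\ge\theta$$
*with probability at least $3/4$.*

**Theorem 6.1.** *Let $M\ge2$, $K\ge2$ and $F\ge0$ be integers.*

*(a) If $\kappa\ge32K$, then $N^*(\kappa,F,M)\ge K$.*

*(b) If $K\le M$ and $\kappa\ge20K^{3/2}$, then $N^*(\kappa,F,M)\ge K(F+1)$. This holds even if each block can fail only in one interval of $F$ rounds that is announced in advance.*

*Proof.* Here $\varepsilon=2/\kappa$. By Lemma 6.1, an $\varepsilon$-solution has $\phi(\bar x)+\|A\bar x-b\|\le\theta/4+3\varepsilon/2$. This is less than $\theta$ when $\kappa>4/\theta$. In that case, Lemma 6.2 shows that every method with fewer than $K(F+1)$ rounds succeeds with probability at most $1/4$ on some fixed instance.

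For (a), take $P=2$ and use the schedule with $F=0$. Then $2h\le K+2$, so
$$4/\theta\le16\sqrt{(K+1)(K+2)}<32K.$$
For (b), take $P=K$. Links $1,\dots,K$ belong to different groups, so each block has at most one outage. Now $h=2$ and
$$4/\theta=16K\sqrt{K+1}<20K^{3/2}.\qquad∎$$

Part (a) is the known failure-free bound [9, 10] in the present model. Part (b) measures the cost of failures.

**6.2. The optimal complexity.** We now combine the upper and lower bounds.

**Theorem 6.2.** *For all $M\ge2$, $F\ge0$ and $\kappa\ge64$,*
$$N^*(\kappa,F,M)=\Theta\big(\kappa+F\min\{M,\kappa^{2/3}\}\big),$$
*with absolute constants. The same order holds for deterministic methods and for every tolerance $0\le\eta\le\varepsilon/(1100\kappa)$.*

*Proof.* Theorems 4.1 and 5.1 give the upper bound. For the lower bound, apply Theorem 6.1(a) with $K=\lfloor\kappa/32\rfloor$ and Theorem 6.1(b) with $K=\min\{M,\lfloor(\kappa/20)^{2/3}\rfloor\}$. Both values are at least $2$. Exact answers count as successful for every $\eta\ge0$. ∎

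For a failure rate $\mu\in(0,1)$, define the optimal relative error after $N$ rounds by
$$\mathcal E_N:=\inf\{1/\kappa\ :\ N^*(\kappa,\lfloor\mu N\rfloor,M)\le N\}.$$

**Corollary 6.1.** *Let $M\ge2$ and $N\ge1$.*

*(a) If $\mu<1/M$ and $N\ge48/(1-M\mu)^2$, then*
$$\frac1{64N}\le\mathcal E_N\le\frac{48}{(1-M\mu)^2N}.$$

*(b) If $1/M\le\mu<1$, then $\mathcal E_N=\Theta(1/N+\mu^{3/2})$, with absolute constants.*

*Proof.* Put $F:=\lfloor\mu N\rfloor$. Theorem 6.1(a) with $K=N+1$ gives $\mathcal E_N\ge1/(64N)$ in both cases.

(a) Let $\zeta:=1-M\mu$, $r:=\lceil2/\zeta\rceil$ and $\kappa:=\zeta^2N/48\ge1$. Then $rT\le(3/\zeta)\,8\kappa=\zeta N/2$. Hence $MF+rT\le(1-\zeta/2)N\le(1-1/r)N$, and Theorem 5.1 applies.

(b) Let $K:=\lceil1/\mu\rceil$. Then $2\le K\le\min\{M,2/\mu\}$ and $K(F+1)>N$. Theorem 6.1(b) gives $\mathcal E_N\ge1/(20K^{3/2})\ge\mu^{3/2}/57$.

For the upper bound, Theorem 4.1 provides an absolute constant $C$ with $N^*\le C(\kappa+F\kappa^{2/3})$ for $\kappa\ge1$. Put $\kappa_0:=\min\{N/(2C),(2C\mu)^{-3/2}\}$. If $\kappa_0\ge1$, then $\mathcal E_N\le1/\kappa_0$. Otherwise use $F+1\le N$ rounds for one reliable solve at $0$, and take one basic step with $c=0$ and $\lambda=1/(2L)$. By (10), the resulting state has $\Gamma\le0$ and $S=1/(2L)$. Lemma 3.2 applies with $\kappa=1/4$, so $\mathcal E_N\le4\le4/\kappa_0$. In either case, $\mathcal E_N=O(1/N+\mu^{3/2})$. ∎

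## 7 Concluding remarks

The accuracy requirement in inexact dual decomposition can be dropped for a limited number of solves of every block. With many blocks, each unit of the per-block failure budget costs order $\kappa^{2/3}$ rounds, whereas repetition pays order $\kappa$. The saving is possible because the excessive gap condition depends only on the current state, so it can be tested without auditing the computation that produced it.

The lower bounds require a dimension that grows polynomially with the other parameters, and fixed small dimensions may allow faster methods. The model also counts every failed repetition, so it does not cover a solver that fails forever on a particular subproblem. We have not determined the optimal dependence on $1-M\mu$ in Corollary 6.1(a), or the complexity when the blocks have different failure budgets.

## Appendix A. Proofs of the technical lemmas

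**A.1. Proof of Lemma 3.3.** Put $s:=Ax-b$. By the definition of $z^+$,
$$S^+f_c(\bar x^+;S^+)=S^+\mathcal L(\bar x^+,c)+\tfrac12\|z^+-c\|^2.$$
Use the convexity of $\mathcal L(\cdot,c)$ and expand the square with $z^+=z+as$. This gives
$$S^+f_c(\bar x^+;S^+)\le Sf_c(\bar x;S)+a\mathcal L(x,z)+\tfrac{a^2}2\|s\|^2.\tag{16}$$
Since $\mathcal L$ is affine in the price, $S\mathcal L(x,\bar y)+a\mathcal L(x,z)=S^+\mathcal L(x,\hat y)$. Together with $a^2=\lambda S^+$, this turns (16) into (9).

The last two terms of (16) also equal $a\mathcal L(x,z^+)-\frac{a^2}2\|s\|^2$. By (7), we have $S\mathcal L(x',\bar y)+a\mathcal L(x',z^+)=S^+\mathcal L(x',\bar y^+)$. The right side of (16) therefore equals
$$
S[f_c(\bar x;S)-\mathcal L(x',\bar y)]+a[\mathcal L(x,z^+)-\mathcal L(x',z^+)]+S^+\big[\mathcal L(x',\bar y^+)-\tfrac\lambda2\|s\|^2\big].
$$
Summing Lemma 3.1 over the blocks gives
$$\mathcal L(x',\bar y^+)\le g(\bar y^+)+2\Delta(x',\hat y)+L\lambda^2\|s\|^2.$$
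For $\lambda=1/(2L)$, the terms in $\|s\|^2$ cancel, and (10) follows. ∎

**A.2. Proof of Lemma 4.1.** Let $\rho:=\|z_\ell-c\|$, and consider step $t$, with query point $\hat y$ and selected answer $x$. By (5) and (7), $\hat y$ is a convex combination of $z_0=c,z_1,\dots,z_{t-1}$. Thus $\|\hat y-c\|\le\rho$ and $\|z_t-\hat y\|\le2\rho$.

At the price $\hat y$, the point $x_i$ is at least as good as the anchor. Two applications of Lemma 3.1 give
$$\Delta_i(x_i,\hat y)\le\frac{2\eta}M+L_i\rho^2,\qquad \Delta_i(x_i,z_t)\le\frac{4\eta}M+6L_i\rho^2.$$

Obtain $x'$ from $x$ by replacing each block $i\in E_t$ with the exact minimizer of $\mathcal L_i(\cdot,\hat y)$. Every other block had a successful solve, so $\Delta(x',\hat y)\le\eta$. Moreover,
$$\mathcal L(x,z_t)-\mathcal L(x',z_t)\le\sum_{i\in E_t}\Delta_i(x_i,z_t).$$
Inequality (10) now yields
$$\Gamma_t\le\Gamma_{t-1}+2\eta S_t+4\eta a_t+6a_t\rho^2\sum_{i\in E_t}L_i.$$
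We have $\Gamma_0=0$, $a_1+\dots+a_t=S_t$, and $a_t\le J/(2L)$ by (8). Since $J\ge4$ and $\omega\le1/(24J)$, summation gives
$$\Gamma_t\le(2J+4)\eta S_t+3J\omega\rho^2\le3J\eta S_t+\rho^2/8\qquad(1\le t\le J).\tag{17}$$

Now let $(x,y)$ be the pair (12). Put $W:=S_\ell+S_J$ and $V:=\|z_\ell-c\|^2+\|z_J-c\|^2\ge\rho^2$. Note that
$$\Gamma_t=S_t[\mathcal L(\bar x_t,c)-g(\bar y_t)]+\tfrac12\|z_t-c\|^2.$$
Add (17) for $t=\ell$ and $t=J$, and use the convexity of $\mathcal L(\cdot,c)$ and the concavity of $g$. We obtain
$$W[\mathcal L(x,c)-g(y)]\le3J\eta W+\rho^2/4-V/2\le3J\eta W-V/4.$$
On the other hand, $W(Ax-b)=(z_\ell-c)+(z_J-c)$, and $W\ge S_J\ge4\Lambda$ by (8). Therefore
$$W\,\tfrac\Lambda2\|Ax-b\|^2\le\Lambda V/W\le V/4.$$
Adding the last two inequalities and dividing by $W$ proves the lemma. ∎

**A.3. Proof of Lemma 6.2.** Fix the random bits of the method, and append to its run an evaluation of every $\phi_i$ at the output $\bar x_i$. Assign each evaluation made after round $t$ to the phase of round $t+1$. There are at most $Q$ solves and evaluations, all in phases $1,\dots,K$.

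*A simulated run.* Define $Y_i^k\supseteq Y_i$ by keeping only the links $j\le k$ in (15), and let $\phi_i^k\ge\phi_i$ be the corresponding cost. In the simulated run, all evaluations and exact solves of phase $k$ use $\phi_i^k$. The outages are unchanged.

Suppose that such an operation of block $i$ evaluates or returns the point $x$. It has a *certificate* $u\in Y_i^k$ with $u^Tx/M=\phi_i^k(x)$. For a solve, the subdifferential sum rule lets us also require that $x$ minimize $x'\mapsto u^Tx'/M+q_i(x')$ over $X_i$. We choose the certificate of least norm.

If $u\in Y_i$, then $u^Tx'/M\le\phi_i(x')\le\phi_i^k(x')$ for all $x'$, with equality at $x$. The simulated answer is then the correct answer for $\phi_i$. By induction, the simulated and true runs coincide if every certificate lies in its set $Y_i$.

*A sufficient event.* Call a certificate of block $i$ in phase $k$ *early for $j$* if $k<j$, or if $k=j$ and $i$ does not own link $j$. Consider the event
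$$|v_j^Tu|\le\gamma/2\quad\text{for all }1\le j\le K\text{ and all certificates }u\text{ that are early for }j.\tag{18}$$
Take a certificate $u$ of block $i$ in phase $k$, and a link $l>k$ owned by $i$. The certificate is early for $l-1$, because $i$ does not own two consecutive links. It is also early for $l$, unless $l=K+1$, in which case $v_l=0$. So (18) gives $e_l^Tu\le\gamma$, and hence $u\in Y_i$.

*The probability of (18).* Fix $j$ and condition on all $v_l$ with $l\ne j$. Then $v_j$ is uniform on the unit sphere of a subspace $H$ of dimension $m-K$.

Before the last round of phase $j$ is answered, the simulated run receives information about $v_j$ only through evaluations of $\phi_i^j$ at owners of link $j$. By rotation invariance, such a value $\phi_i^j(x)$ depends on $v_j$ only through $v_j^Tx$. The costs that define the certificates early for $j$ do not involve $v_j$ at all. List these evaluation points and early certificates in chronological order. The list has at most $2Q$ vectors, and each is determined by the inner products of $v_j$ with its predecessors.

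Project the listed vectors onto $H$ and orthonormalize them in order. Given the inner products observed so far, the remaining component of $v_j$ is uniform on a sphere of radius at most $1$, in a subspace of dimension at least $m-K-2Q$. Each new coordinate of $v_j$ thus has conditional second moment at most $1/(m-K-2Q)$. If $\Pi$ is the orthogonal projection onto the final span, then
$$\mathbb E\|\Pi v_j\|^2\le\frac{2Q}{m-K-2Q}\le\frac{\gamma^2}{16K}.$$
Certificates have norm at most $1$, so every certificate early for $j$ satisfies $|v_j^Tu|\le\|\Pi v_j\|$. By Markov's inequality and a union bound over $j$, the event (18) has probability at least $3/4$.

*The output.* On this event, the appended evaluation shows that $\phi(\bar x)=\sum_i\phi_i^k(\bar x_i)$ for some $k\le K$. The unit vector $w:=(v_0+\dots+v_K)/\sqrt{K+1}$ is orthogonal to $e_1,\dots,e_K$, so it lies in every $Y_i^k$. Therefore
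$$\phi(\bar x)\ge w^TA\bar x\ge w^Tb-\|A\bar x-b\|=\theta-\|A\bar x-b\|.\qquad∎$$
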